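# K-GREEDY ALGORITHMS THAT ARE OPTIMAL AT EVERY SIZE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A K-greedy algorithm builds its solution of size $t$ by extending an earlier solution whose size lies in a prescribed set $K(t)$. Frieze characterised the independence systems on which it optimises when $|K(t)|=1$ for all $t$.

For every $K$ we characterise the systems on which the algorithm, with ties broken lexicographically, is optimal at every size for all weights. If $|K(t)|\le h$ for all $t$, it suffices to test weights with $h+1$ distinct values under all orderings of the elements. This number is best possible.

If only the final output has to be optimal, no bounded number of values suffices, even for $h=2$. We characterise that property, with arbitrary ties, for $K(t)=\{t-1,t-2\}$.

We also show that every K-greedy algorithm achieves the rank quotient bound, and we extend an interchange theorem.

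Key-words: Independence Systems, Matroids, Greedy Algorithms, Augmentation Axioms, Rank Quotient.

## §1. Introduction

Let $(E,F)$ be an independence system: $E$ is finite and $F$ is a non-empty family of subsets of $E$, closed under taking subsets. Throughout, an *$r$-set* means a member of $F$ with $r$ elements. Given $w:E\to\mathbb R$, we consider the problem

(1.1) maximise $w(I)=\sum_{e\in I}w(e)$ over $I\in F$.

Let $E^+=\{e:w(e)>0\}$, and for $t\ge1$ let $\emptyset\ne K(t)\subseteq\{0,\dots,t-1\}$. The algorithm GA(K) of Frieze [2] runs as follows.

(1.2a) Put $g_0=\emptyset$.

(1.2b) For $t=1,2,\dots$, let $g_t$ be a heaviest of the $t$-sets in $E^+$ that contain $g_k$ for some $k\in K(t)$.

(1.2c) At the first $t$ for which there is no such set, stop and output the heaviest of $g_0,\dots,g_{t-1}$.

Call a run *exact* if, whenever $E^+$ contains a $t$-set, $g_t$ is constructed and is a heaviest $t$-set in $E^+$. An exact run solves (1.1), and also solves it under any additional constraint $|I|\le t$.

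Say that $I$ is *augmentable from* a $t$-set $Z$ if $I\subseteq Z'\subseteq I\cup Z$ for some $t$-set $Z'$. The system is a *K-matroid* if

(1.3) for every $t\ge1$, every $t$-set $Z$ and every choice of $k$-sets $X_k$, $k\in K(t)$, some $X_k$ is augmentable from $Z$.

The following is known.

(P1) For $K(t)=\{t-1\}$, the algorithm solves (1.1) for all $w$ precisely on matroids; see Edmonds [1]. On any system its output is at least the rank quotient times the optimum; see Jenkyns [5] and Korte and Hausmann [7].

(P2) On a K-matroid every run is exact, by the proof of [2, Theorem 2.1]. If $|K(t)|=1$ for all $t$ and every run solves (1.1) for every $w$, then the system is a K-matroid [2, Theorem 2.2].

Frieze left open the characterisation when $|K(t)|\ge2$, and also whether GA(K) achieves the rank quotient. We know of no later answer to either question. Hausmann, Korte and Jenkyns [3] analyse related heuristics. Kabadi and Punnen [6] characterise optimality for a different algorithm, which examines three elements per iteration.

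In §2 we characterise exactness for every $K$, with ties broken lexicographically. The condition is necessary under any tie-breaking rule. The converse in (P2) uses weights with two values, and we show that the right number in general is $1+\max_t|K(t)|$.

In §3 we require only that the output be optimal. We show that no test with boundedly many values then exists in general. For $K(t)=\{t-1,t-2\}$ we give a characterisation valid for arbitrary ties. For general $K$ we do not characterise optimality of the output alone, nor exactness under arbitrary ties.

In §4 we prove the rank quotient bound. In §5 we extend the interchange theorem of [2].

## §2. A Characterisation for Arbitrary K

**Notation**

We write $I+e$ and $I-e$ for addition and removal of an element, and $1_T$ for the indicator function of $T$. A weight function is *generic* if distinct subsets have distinct weights.

Given an ordering $f_1,\dots,f_n$ of $E$, the *lexicographic rule* settles a tie between two sets in favour of the one containing the first element of their symmetric difference. This amounts to adding $\varepsilon2^{-i}$ to the weight of each $f_i\in E^+$, for small $\varepsilon>0$.

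We shall often use the following step from [2].

(2.1) If $X$ is a heaviest $k$-set in $S\subseteq E$ and is augmentable from a $t$-set $Z\subseteq S$, then $X$ lies in a $t$-set in $S$ of weight at least $w(Z)$.

Indeed, if $Y\subseteq Z$ is the set added to $X$, then $w(X)\ge w(Z\setminus Y)$.

Fix $t$ such that a $t$-set exists and $0\notin K(t)$. Write $K(t)=\{k_1<\dots<k_h\}$ and $k_0=0$. A set is *live* if it lies in a $t$-set. An independent set that is not live is *dead*.

A *live sequence* $C=(e_1,\dots,e_k)$ is an ordered live set. For $0\le s\le k$ put
$$C_s=\{e_1,\dots,e_s\},\qquad \sigma_s=C_s\cup\{f\in E: C_s+f\text{ is not live}\}.$$
Then $\sigma_0\subseteq\sigma_1\subseteq\cdots$ and $|C_r\cap\sigma_s|=\min(r,s)$.

A live sequence of length $k_i$ is *eclipsed* if there are numbers $\lambda_s\ge0$, $0\le s<k_i$, and $k_j$-sets $X_j$, $1\le j\le i$, such that

(2.2) $\displaystyle\sum_{s<k_i}\lambda_s\bigl(|X_j\cap\sigma_s|-\min(k_j,s)\bigr)>0\qquad(1\le j\le i).$

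Thus the single weight function $\sum\lambda_s1_{\sigma_s}$ makes each of $C_{k_1},\dots,C_{k_i}$ lose to a rival of the same size. The empty sequence is eclipsed.

A live sequence of length $k_i$, $i<h$, is *regular* if every live $k_{i+1}$-set containing it is augmentable from every $t$-set containing it. Our axiom is

(2.3) every eclipsed sequence has length less than $k_h$ and is regular.

We call $(E,F)$ a *weak K-matroid* if (2.3) holds for every $t$ such that a $t$-set exists and $0\notin K(t)$.

**Lemma 2.1**

Let $C$ be a live sequence of length $k_i$ whose prefixes of lengths $k_0,\dots,k_{i-1}$ are regular. Then for $0\le s\le k_i$:

(a) $C_s$ is augmentable from every $t$-set;

(b) every live set has at most $s$ elements in $\sigma_s$.

**Proof**

Call a set *good* if it is augmentable from every $t$-set. The empty set is good. Suppose that $l<i$ and $C_{k_l}$ is good. For each $t$-set $Z$ there is then a $t$-set between $C_{k_l}$ and $C_{k_l}\cup Z$. Regularity therefore shows that all live $k_{l+1}$-sets containing $C_{k_l}$ are good.

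We pass to smaller sets by downward induction. Let $k_l\le s<k_{l+1}$, and suppose that all live $(s+1)$-sets containing $C_{k_l}$ are good. Take a live $s$-set $I\supseteq C_{k_l}$ and a $t$-set $Z$. Choose $a\notin I$ with $I+a$ live. Since $s+1<t$, augmenting $I+a$ from $Z$ adds some $y\in Z\setminus I$. Then $I+y$ is live, hence good, and augmenting it from $Z$ augments $I$ from $Z$. This proves (a).

Augmenting $C_s$ from $Z$ adds $t-s$ elements of $Z$, all outside $\sigma_s$. So $|Z\cap\sigma_s|\le s$ for every $t$-set $Z$, which gives (b). ∎

**Lemma 2.2**

Suppose (2.3) holds at $t$. Let $w$ be generic and let $O_r$ be the heaviest $r$-set in $E$. Then $O_k\subseteq O_t$ for some $k\in K(t)$.

**Proof**

Build a live sequence $e_1,\dots,e_t$ by taking $e_{s+1}$ to be the heaviest element outside $\sigma_s$. The weights along it decrease. Let $i$ be largest such that its prefixes of lengths $k_0,\dots,k_i$ are all eclipsed. By (2.3), $i<h$ and these prefixes are regular. So Lemma 2.1 applies to the prefix of length $k=k_{i+1}$.

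Put $\lambda_0=\max_f w(f)-w(e_1)$ and $\lambda_s=w(e_s)-w(e_{s+1})$ for $1\le s<k$. Define
$$w'=w(e_k)+\sum_{s<k}\lambda_s1_{\sigma_s}.$$
Then $w'=w$ on $C_k$. We claim that $w'\ge w$ everywhere. On $\sigma_0$, $w'$ equals the largest weight. If $f\in\sigma_s\setminus\sigma_{s-1}$ with $1\le s<k$, then $w'(f)=w(e_s)\ge w(f)$ by the choice of $e_s$. If $f\notin\sigma_{k-1}$, then $w'(f)=w(e_k)\ge w(f)$.

Suppose that $O_{k_j}\ne C_{k_j}$ for all $1\le j\le i+1$. For these $j$,
$$w'(O_{k_j})\ge w(O_{k_j})>w(C_{k_j})=w'(C_{k_j}).$$
This is (2.2) with $X_j=O_{k_j}$, so the prefix of length $k_{i+1}$ is eclipsed, contrary to the choice of $i$.

Hence $O_{k_j}=C_{k_j}$ for some $1\le j\le i+1$. This set is augmentable from $O_t$ by Lemma 2.1(a). By (2.1) and genericity it lies in $O_t$. ∎

**Theorem 2.1**

On a weak K-matroid, GA(K) is exact for every generic $w$. With the lexicographic rule for any ordering, it is exact for every $w$.

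**Proof**

By the perturbation above we may assume that $w$ is generic on $E^+$. Changing non-positive weights does not affect the run. So we may take $w$ generic on $E$, and so negative outside $E^+$ that $O_r\subseteq E^+$ whenever $E^+$ contains an $r$-set.

Suppose that $E^+$ contains a $t$-set and $g_r=O_r$ for all $r<t$. Then $O_t$ is a candidate in (1.2b): trivially if $0\in K(t)$, and by Lemma 2.2 otherwise. Hence $g_t=O_t$. ∎

The converse holds with no restriction on $K$.

**Theorem 2.2**

Suppose that $(E,F)$ is not a weak K-matroid. Let $t$ be least such that (2.3) fails, and put $h=|K(t)|$. Then there are a positive weight function with at most $h+1$ distinct values and an ordering of $E$ for which the lexicographic run is not exact. There is also a generic weight function for which the run is not exact.

**Proof**

Let $C$ be a shortest sequence violating (2.3), of length $k_i$, and take $X_1,\dots,X_i$ as in (2.2).

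For $l<i$ the prefix of length $k_l$ is eclipsed. Indeed, when $j\le l$ the terms of (2.2) with $s\ge k_l$ are non-positive and can be dropped. By the choice of $C$ these prefixes are regular, so Lemma 2.1 applies to $C$.

Scale $\lambda$ so that each left side of (2.2) is at least $t$. These are $i$ linear inequalities in non-negative variables. Passing to a basic feasible solution, we may assume that at most $i$ of the $\lambda_s$ are non-zero.

We next choose a set $T\supseteq\sigma_{k_i}$ and an ordering of $E$. If $i=h$, take $T=E$ and any ordering.

If $i<h$, then $C$ is not regular. So some live $k_{i+1}$-set $D\supseteq C$ is not augmentable from some $t$-set $Z\supseteq C$. For $S\supseteq D$, let $\mu(S)$ be the largest size of an independent set between $D$ and $S$. A $t$-set containing $C$ avoids $\sigma_{k_i}\setminus C$, and therefore
$$\mu(D\cup Z\cup\sigma_{k_i})\le t-1,\qquad \mu(E)\ge t.$$
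Adding an element to $S$ raises $\mu(S)$ by at most one. Hence there is $T\supseteq D\cup Z\cup\sigma_{k_i}$ with $\mu(T)=t-1$. Choose a $(t-1)$-set $B$ with $D\subseteq B\subseteq T$. Order $E$ with $D$ first and $B\setminus D$ next.

In both cases define
$$u=1+1_T+\sum_{s<k_i}\lambda_s1_{\sigma_s},\qquad U_r=2r+\sum_{s<k_i}\lambda_s\min(r,s).$$
The sets defining $u$ form a chain. So $u$ has at most $h+1$ values if $i=h$, and at most $i+2\le h+1$ values if $i<h$. Lemma 2.1(b) and the definition of $u$ give

(2.4) a live $r$-set $I$ has $u(I)\le U_r$, with strict inequality if $I\not\subseteq T$;

(2.5) an $r$-set $I$ with $C\subseteq I\subseteq T$ has $u(I)\ge U_r$.

Run GA(K) on $u$ with the lexicographic rule. The axiom holds below $t$. By the proof of Theorem 2.1, $g_r$ is therefore the lexicographically first heaviest $r$-set for each $r<t$.

For $1\le j\le i$, our scaling of (2.2) gives
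$$u(X_j)\ge U_{k_j}-k_j+t>U_{k_j}.$$
By (2.4), $g_{k_j}$ is dead. If $i=h$, the algorithm stops without constructing $g_t$.

Suppose that $i<h$, and let $j>i$. The first $k_j$ elements of $E$ form a set $B'$ with $D\subseteq B'\subseteq B$, and $u(B')\ge U_{k_j}$ by (2.5). If $g_{k_j}$ is live, (2.4) and the lexicographic rule force $g_{k_j}=B'$.

Thus $g_t$, if it is constructed, contains $D$. It cannot lie in $T$, since $\mu(T)=t-1$. By (2.4) and (2.5),
$$u(g_t)<U_t\le u(Z),$$
and the run is not exact.

For small $\varepsilon$, the generic weights $u(f_r)+\varepsilon2^{-r}$ give the same run and the same failure. ∎

**Corollary 2.1**

Suppose $|K(t)|\le h$ for all $t$. The following are equivalent.

(a) $(E,F)$ is a weak K-matroid.

(b) GA(K) is exact for all generic $w$.

(c) Under some tie-breaking rule, GA(K) is exact for all $w$.

(d) Under every lexicographic rule, GA(K) is exact for all $w$.

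(e) Under every lexicographic rule, GA(K) is exact for all positive $w$ with at most $h+1$ distinct values.

By (P2), every K-matroid is a weak K-matroid. When $|K(t)|=1$, (2.3) gives back (1.3). For the empty sequence is regular, so live $k_1$-sets are augmentable from every $t$-set. If $X$ were a dead $k_1$-set, we could extend a maximal live subset $C_s$ of $X$ to a live sequence of length $k_1$. Then $X\subseteq\sigma_s$, and that sequence would be eclipsed.

The number $h+1$ cannot be lowered.

**Theorem 2.3**

For each $h\ge2$ there are a $K$ with $\max_t|K(t)|=h$ and a system that is not a weak K-matroid, on which every run is exact whenever $w$ has at most $h$ distinct positive values.

**Proof**

Put $t=2h$ and $K(t)=\{2,4,\dots,2h-2,2h-1\}$, and let $K(s)=\{0\}$ for $s\ne t$. Take
$$E=\{b_1,\dots,b_{t-2},p_1,\dots,p_{h-1}\}\cup W,\qquad W=\{a,c,d,q\}.$$
For $1\le j<h$ put
$$P_j=\{b_1,\dots,b_{2j-2},p_1,\dots,p_j\},\quad R_j=\{b_1,\dots,b_{2j-2},p_j\},\quad X_j=R_j+q.$$
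The nested constraints $|I\cap P_j|\le2j-2$ define a matroid $N$. Each $R_j$ is a circuit, the elements of $W$ are coloops, and $E\setminus W$ has rank $t-2$.

Call a set of size $t$ *forbidden* if its intersection with $W$ is $\{a,c\}$ or $\{a,d\}$. Let $F$ consist of the $N$-independent sets of size at most $t$ that are not forbidden, together with all subsets of the $X_j$. The only members of $F$ that are $N$-dependent and have size in $K(t)\cup\{t\}$ are the $X_j$. We claim:

(2.6) an $N$-independent $I$ with $|I|<t$ is augmentable from every $t$-set $Z$, unless $|I|=t-1$ and $I\cap W=\{a\}$.

If $I\cup Z$ has $N$-rank $t$, extend $I$ to a basis of $I\cup Z$. It has the same intersection with $W$ as $Z$, so it is not forbidden. Otherwise extend $I$ to an $N$-independent $J\subseteq I\cup Z$ of size $t+1$. Then $|J\cap W|\ge3$ and $|J\setminus I|\ge2$. So $J-y$ can be forbidden for all $y\in J\setminus I$ only if $J\cap W=\{a,c,d\}$ and $J\setminus I=\{c,d\}$. This proves (2.6).

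To exhibit a failure take $u=1+1_{E-q}+\sum_l2^{h-l}1_{P_l}$. An $N$-independent set of size $r$ has weight at most
$$2r+\sum_l2^{h-l}\min(r,2l-2).$$
The set $X_j$ exceeds this bound by $-1+2^{h-j}-\sum_{l=j+1}^{h-1}2^{h-l}=1$. The sets $B=\{b_1,\dots,b_{t-2},a\}$ and $B-a+c+d$ attain it. If $B$ comes first in the ordering, the lexicographic run has $g_{2j}=X_j$, $g_{t-1}=B$ and $g_t=B+q$. The last set falls short of the bound, so the run is not exact. By Theorem 2.1 the system is not a weak K-matroid.

Now take any $w$ and any run that is not exact. Only step $t$ can fail. Let $Z$ be a heaviest $t$-set in $E^+$, and let $\theta$ be its least weight. By (2.1) and (2.6), $g_{2j}=X_j$ for $1\le j<h$, and $g_{t-1}\cap W=\{a\}$. So $g_{t-1}+q$ is a $t$-set in $E^+$, and it must be lighter than $Z$. Since $w(g_{t-1})\ge w(Z)-\theta$, we get $w(q)<\theta$.

Let $m_j$ be the least weight in $R_j$, and obtain $R_j'$ by deleting an element of that weight. For $j<h-1$, (2.6) lets us add an element of $Z$ to $R_j'+p_{j+1}$. Comparing the resulting $2j$-set with $X_j$ gives
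$$m_j+w(q)\ge w(p_{j+1})+\theta,$$
so $m_j>m_{j+1}$. Likewise we can add two elements of $Z$ to $R_{h-1}'$, which gives $m_{h-1}+w(q)\ge2\theta$. Therefore
$$m_1>\dots>m_{h-1}>\theta>w(q)>0,$$
and $w$ has at least $h+1$ positive values. ∎

Frieze works more generally with a downward closed $X\subseteq\{0,\dots,m\}^n$ and an objective $\sum w_j(x_j)$, where each $w_j$ is concave and $w_j(0)=0$. Our results cover this case through the copying device familiar for polymatroids (Helgason [4]).

Let $E=\{1,\dots,n\}\times\{1,\dots,m\}$, and call a set independent if its vector of row counts lies in $X$. Give $(j,i)$ the weight $w_j(i)-w_j(i-1)$. A heaviest extension always uses the heaviest unused elements of each row, so taking row counts turns the runs of (1.2) into the runs of the vector algorithm. Every weight function on $E$ arises in this way after permuting elements within rows. The "values" in Corollary 2.1 are then the increments of the $w_j$.

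## §3. Optimality of the Output Alone

An error at size $t$ is harmless if an optimum of another size is found. We first show that this rules out any analogue of Corollary 2.1(e) for the output.

**Theorem 3.1**

For each $N\ge2$ there are a $K$ with $|K(t)|\le2$ for all $t$ and a system with the following properties. For some $w$ no run solves (1.1). Every run solves (1.1) whenever $w$ has fewer than $N$ distinct values.

**Proof**

Put $c_i=2^{i+1}$ for $1\le i\le N$, $c=c_N$ and $t=4cN$. Let $K(t)=\{t-2,t-1\}$, and let $K(s)=\{0\}$ for $s\ne t$.

The ground set is the disjoint union of $P=P_1\cup\dots\cup P_N$, $Q$, $B$ and $\{x,y\}$. The $P_i$ are disjoint, and
$$|P_i|=4c/c_i,\qquad |P|+|Q|=t-2,\qquad |B|=t-1.$$
Thus $\sum c_i|P_i|=t$, $|P|<2c$ and $|Q|\ge2$. The independent sets are

(i) the subsets of $B\cup Q\cup\{x,y\}$ of size at most $t$, except $B+x$ and $B+y$;

(ii) the subsets of $B\cup Q$ and the subsets of $P\cup Q$;

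(iii) the sets $A+p$ with $p\in P_i$, $A\subseteq B$ and $|A|\le t-c_i$.

Give weight $1$ to the elements of $B$, $1-\varepsilon$ to $x$ and $y$, $\varepsilon$ to those of $Q$, and $c_i-1/|P|$ to those of $P_i$. For small $\varepsilon>0$ we get $g_{t-2}=P\cup Q$, $g_{t-1}=B$ and $g_t=B+q$ with $q\in Q$. The output weighs at most
$$\max\bigl(t-1+|Q|\varepsilon,\ t-1/|P|\bigr).$$
But for $b\in B$ the set $B-b+x+y$ weighs $t-2\varepsilon$, which is larger.

Now suppose that a run for some $w$ fails to solve (1.1). Then step $t$ fails. Let $Z$ be a heaviest $t$-set in $E^+$. Any $I\ne B$ of type (i) with $|I|<t$ is augmentable from $Z$: if $I\not\subseteq Z$, add $t-|I|$ elements of $Z\setminus I$, avoiding a fixed element of $B\setminus I$. By (2.1), therefore, $g_{t-2}=P\cup Q$ and $g_{t-1}=B$.

In particular $Q\subseteq E^+$, so $g_t$ is constructed and all other steps are optimal. Hence $Z$ is strictly heavier than every independent subset of $E^+$ of size other than $t$.

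Let $\beta_1\ge\dots\ge\beta_{t-1}>0$ be the weights in $B$, and put $\beta=\beta_{t-c+1}$. As $B$ is a heaviest $(t-1)$-set, each element of $Z\setminus B$ weighs at most $\beta_{t-1}$, and so $w(Z)\le w(B)+\beta$. Comparing $Z$ with $B\cup Q$ and with the sets (iii) gives
$$w(Q)<\beta,\qquad w(p)<c_i\beta\quad(p\in P_i).$$
Also $w(P\cup Q)\ge\beta_1+\dots+\beta_{t-2}\ge(t-c+1)\beta$, so $w(P)>(t-c)\beta$.

If all weights in some $P_i$ were at most $c_i\beta/2$, we would have $w(P)\le(t-2c)\beta$, a contradiction. Thus $w$ takes a value in each of the $N$ disjoint intervals $(c_i\beta/2,c_i\beta)$. ∎

Frieze singles out the rule that looks back over the last few sizes. When two sizes are used there is a simple answer in his original sense.

**Theorem 3.2**

Let $K(1)=\{0\}$ and $K(t)=\{t-2,t-1\}$ for $t\ge2$. The following are equivalent.

(a) For every $w$, every run solves (1.1).

(b) For every $t\ge2$, every $t$-set $Z$, $(t-1)$-set $B$ and $(t-2)$-set $A$, one of $A,B$ lies in a $t$-set contained in $A\cup B\cup Z$.

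(c) For every $w$, every run is exact.

**Proof**

Clearly (c) implies (a).

Suppose (b) fails. Take weight $1$ on $A\cup B\cup Z$ and $-1$ elsewhere. One run chooses an increasing chain of subsets of $A$ at the sizes below $t$ with the parity of $t$, and an increasing chain of subsets of $B$ at the others. It stops at step $t$, with output lighter than $Z$. So (a) implies (b).

Assume (b). We prove (c) by induction on $t$, the cases $t\le2$ being trivial. Let $Z$ be a heaviest $t$-set in $E^+$, with two least weights $\theta_1\le\theta_2$. Put $A=g_{t-2}$ and $B=g_{t-1}$. By (2.1) we may suppose that neither is augmentable from $Z$. We show that every element of $A\cup B$ weighs at least $\theta_2$.

For $b\in B$, apply (b) to $Z$, $B$ and $B-b$. As $B$ is not augmentable from $Z$, there are distinct $y,y'\in Z\setminus B$ with $B-b+y+y'\in F$. Since $B$ is heaviest for its size,
$$w(b)\ge\max(w(y),w(y'))\ge\theta_2.$$

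No $y\in Z\setminus A$ has $A+y\in F$, for then (b) applied to $Z$, $A+y$ and $A$ would augment $A$ from $Z$. So $A$ is not augmentable from a $(t-1)$-subset of $Z$. The preceding argument at size $t-1$ now gives $w(a)\ge\theta_2$ for all $a\in A$.

Thus every element of $A\cup B\cup Z$ weighs at least $\theta_1$, and any two together weigh at least $\theta_1+\theta_2$. Also $w(B)\ge w(Z)-\theta_1$ and $w(A)\ge w(Z)-\theta_1-\theta_2$. The $t$-set supplied by (b) therefore weighs at least $w(Z)$. ∎

Condition (b) is strictly weaker than (1.3). Let $E=\{p,q,a,b,c,x,y\}$. Let $F$ consist of the sets of size at most 4, except $\{a,b,c,x\}$, $\{a,b,c,y\}$ and the proper supersets of $\{p,q\}$. Neither $\{p,q\}$ nor $\{a,b,c\}$ is augmentable from $\{a,b,x,y\}$, so (1.3) fails.

To check (b), we may take $t\in\{3,4\}$ and $A\not\subseteq Z$, so that $|Z\setminus A|\ge3$.

- If $A$ misses $\{p,q\}$, add two elements of $Z\setminus A$, avoiding a fixed element of $\{a,b,c\}\setminus A$.
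- If $A$ contains just one of $p,q$, add two elements of $Z\setminus A$ outside $\{p,q\}$.
- If $A=\{p,q\}$, extend $B$ instead. Add $p$ if $B$ misses $A$, and otherwise add an element of $Z\setminus(A\cup B)$.

Hence the converse in (P2) is false without the assumption $|K(t)|=1$.

## §4. Worst-Case Analysis

**Notation**

For $S\subseteq E$, let $lr(S)$ and $ur(S)$ be the least and greatest sizes of a maximal independent subset of $S$. Assume $F\ne\{\emptyset\}$. The rank quotient $\rho$ is the minimum of $lr(S)/ur(S)$ over all $S$ with $ur(S)>0$.

The next proof adapts the counting argument of [5] and [7].

**Theorem 4.1**

For every $K$, every $w$ and every run, the output of GA(K) weighs at least $\rho$ times the optimum of (1.1).

**Proof**

We may assume that the optimum is positive. Let $M=\{m_1,\dots,m_r\}\subseteq E^+$ be optimal, listed by non-increasing weight. Put $n=\lceil\rho r\rceil$. For $1\le i\le n$, let $s(i)$ be the least integer $s$ with $\rho s>i-1$. Then $1\le s(i)\le r$.

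Let $I\subseteq E^+$ be an $(i-1)$-set and put $S=I\cup\{m_1,\dots,m_{s(i)}\}$. Then $lr(S)\ge\rho s(i)>|I|$. So $I$ can be extended by an element of weight at least $w(m_{s(i)})$.

For $t\le n$, take any $k\in K(t)$ and extend $g_k$ in this way for $i=k+1,\dots,t$. By induction, $g_t$ is constructed and
$$w(g_t)\ge\sum_{i\le t}w(m_{s(i)}).$$
For $s\le r$, exactly $\lceil\rho s\rceil$ indices $i\le n$ have $s(i)\le s$. With $w(m_{r+1})=0$, this gives
$$w(g_n)\ge\sum_{s=1}^r\lceil\rho s\rceil\bigl(w(m_s)-w(m_{s+1})\bigr)\ge\rho\,w(M).\qquad∎$$

## §5. Interchange Algorithms

Frieze [2, Theorem 4.1] proved part (c) below for K-matroids with $K(t)=\{\max(0,t-d)\}$. It holds whenever the algorithm looks back at most $d$ sizes and its output is optimal for all generic weights. The reason is that such a system lies within $d-1$ elements of a matroid.

**Theorem 5.1**

Suppose that $K(t)\subseteq\{t-d,\dots,t-1\}$ for all $t$, and that GA(K) solves (1.1) for all generic $w$. Let $L$ be the family of sets $I$ that lie in an independent set of size $|I|+d-1$.

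(a) Each $I\in L$ is augmentable from every $Z\in F$ with $|Z|\ge|I|+d$.

(b) If $L$ is non-empty, then $(E,L)$ is a matroid.

(c) For any $w$, a $t$-set that cannot be improved by exchanging at most $d$ elements for equally many others is a heaviest $t$-set.

**Proof**

(a) Suppose not. For $S\supseteq I$, let $\mu(S)$ be the largest size of an independent set between $I$ and $S$. Then $\mu(I\cup Z)<|Z|$ and $\mu(E)\ge|I|+d-1$. Adding elements one at a time if necessary, we find $T\supseteq I\cup Z$ with
$$|I|+d-1\le\mu(T)<|Z|.$$
Let $B$ be an independent set of size $\mu(T)$ between $I$ and $T$.

Choose generic weights that are close to 1 on $T$ and negative elsewhere, with the elements of $I$ heaviest and those of $B\setminus I$ next. For $r\le|B|$, the set $g_r$ consists of the $r$ heaviest elements. Every $k\in K(|B|+1)$ is at least $|I|$, so $g_k\supseteq I$. The algorithm therefore stops at step $|B|+1$. Its output $B$ is lighter than $Z$, a contradiction.

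(b) The family $L$ is closed under taking subsets. Let $I,J\in L$ with $|J|=|I|+1$, and extend $J$ to $Z\in F$ of size $|I|+d$. By (a) we can add $d$ elements of $Z$ to $I$. Since $|Z\setminus J|=d-1$, one of them, $e$, lies in $J$. Then $I+e\in L$.

(c) We may assume $t>d$. Let $I=\{e_1,\dots,e_t\}$ be the given set, listed by non-increasing weight, and put $I_s=\{e_1,\dots,e_s\}$.

We claim that $I_{t-d}$ is a heaviest member of $L$ of its size. Otherwise, for some $s\le t-d$, a member of $L$ has $s$ elements all heavier than $e_s$. By (b), one of them, $e\notin I_{s-1}$, has $I_{s-1}+e\in L$. Its weight shows that $e\notin I$. By (a) we can augment $I_{s-1}+e$ from $I$. This replaces one of $e_s,\dots,e_t$ by $e$ and improves $I$, a contradiction.

Now let $Z$ be any $t$-set. By (a) there is a $t$-set $I_{t-d}\cup Y$ with $Y\subseteq Z$ and $|Y|=d$. It differs from $I$ by an exchange of at most $d$ elements, and $Z\setminus Y\in L$. Hence
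$$w(I)\ge w(I_{t-d})+w(Y)\ge w(Z\setminus Y)+w(Y)=w(Z).\qquad∎$$
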